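\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eL}{\mathcal{L}}
\newcommand{\wto}{\rightharpoonup}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\title{Exponential stability for all Hamiltonians: a characterization for distributed port-Hamiltonian systems}
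\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the possibly unbounded operators $A$ in a complex Hilbert space for which $AH$ generates an exponentially stable semigroup for every bounded uniformly positive $H$. For m-dissipative and boundedly invertible $A$ we also determine the exact worst-case decay rate under given bounds on $H$, and the condition number of $H$ beyond which stability can be lost. A finite, passively coupled network of single-phase transmission lines is shown to be exponentially stable for all capacitances and inductances if and only if it has no nonzero equilibrium and the sum of resistance and conductance is bounded away from zero.
\end{abstract}

\section{Introduction}
A linear port-Hamiltonian (pH) system with zero input has the form
\begin{align}
\label{eq:ph}
\tfrac{d}{dt}z(t)=AHz(t),\quad z(0)=z_0.
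\end{align}
The dissipative operator $A$ describes interconnection and losses. The \emph{Hamiltonian} $H$ is a bounded, self-adjoint and uniformly positive operator which describes the stored energy, see \cite{JacZ12}. It contains material parameters that may be rough, or known only up to bounds. One would therefore like to decide from $A$ alone whether \eqref{eq:ph} is stable. Following the terminology for matrices, we call $A$ \emph{H-stable} if $AH$ generates an exponentially stable semigroup for every Hamiltonian $H$.

Our starting point is the work of Gernandt and Hinsen \cite{GH22} on distributed pH networks. They study
\begin{align}
\label{eq:block}
A=\begin{bmatrix}-G&-D^*\\ D&-R\end{bmatrix},
\end{align}
where $D$ is closed and densely defined and $G,R\geq0$ are bounded. Their main stability result \cite[Propositions 2.9 and 2.10]{GH22} gives sufficient conditions for H-stability. It requires $R\geq r_0I$ for some $r_0>0$, together with surjectivity of $D^*$ or with compactness and injectivity assumptions.

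In this note we replace these conditions by necessary and sufficient ones, and we remove the block structure. All spaces are complex. The results are as follows.
\begin{itemize}
\item[(R1)] An operator $A$ is H-stable if and only if it is m-dissipative, boundedly invertible, and every sequence of unit vectors $x_n\in\dom A$ satisfies
\begin{align}
\label{eq:crit}
\re\langle Ax_n,x_n\rangle\to0\quad\Longrightarrow\quad\frac{\langle Ax_n,x_n\rangle}{\|Ax_n\|}\to0.
\end{align}
\item[(R2)] To every m-dissipative and boundedly invertible $A$ we assign an angle $\vartheta(A)\in[0,\frac\pi2]$. System \eqref{eq:ph} is exponentially stable for all $H$ with spectrum in $(m,M)$ if and only if
\[
\frac{M-m}{M+m}\leq\sin\vartheta(A).
\]
We also give an exact formula for the worst decay rate among these $H$.
\item[(R3)] For \eqref{eq:block} with $R\geq r_0I$, exponential stability holds for one, and then for all, $H$ if and only if $G+D^*D$ is uniformly positive. In this case the growth bound is at most
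\[
-\frac{m}{4/r_0+\|A^{-1}\|}\quad\text{for all }H\geq mI.
\]
The coefficients $4$ and $1$ in the denominator are optimal.
\item[(R4)] For finite networks of single-phase transmission lines with m-dissipative coupling conditions, H-stability holds if and only if $A$ is injective and $\essinf(G+R)>0$. These conditions remain necessary if only H\"older continuous capacitances and inductances are admitted. Multi-phase lines are covered under an additional assumption on the kernels of $G$ and $R$.
\end{itemize}

Section \ref{sec:abstract} contains (R1) and (R2). H-stability of matrices was studied by Ostrowski, Schneider and Carlson \cite{OS62,CS63,Car68}. In finite dimensions \eqref{eq:crit} says that $\re\langle Ax,x\rangle=0$ implies $\langle Ax,x\rangle=0$, and (R1) is Carlson's criterion \cite{Car68}. See \cite{CDHJ98} for multiplicative perturbations of bounded stable operators. We use the Hermitian mapping lemma, a standard tool for structured stability radii \cite{MMT08,MMS16}. The quotient in (R2) is the sine of the largest angle by which $H$ can turn a vector, as known from the Kantorovich inequality and \cite{Gus68}. For unbounded $A$ the spectrum does not determine the growth bound, and a single $H$ has to be fitted to infinitely many approximate eigenvectors whose frequencies may diverge. To our knowledge, (R1) and (R2) are new in this setting.

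In Section \ref{sec:block} we return to \eqref{eq:block}, express (R1) in terms of $D$, $G$ and $R$, and prove (R3). The closest results on this class are those of Egger, Kurz and L\"oscher \cite{EKL24} and Waurick \cite{Wau26a}, see also \cite{Tro15}. They prove exponential decay for block diagonal $H$ when one component is uniformly damped and $D$ has closed range; in \cite{Wau26a} the damping need not be self-adjoint. For partial damping, criteria for strong and semi-uniform stability are given in \cite{Wau26b}.

Finally, Section \ref{sec:TL} treats transmission line networks and contains (R4). Exponential stability of networks with uniformly positive $R$ is known from \cite{EggK18,GH22}. By contrast, (R4) allows $R$ and $G$ to be supported on complementary measurable sets. The necessity proof adapts the localization mechanism of Castro and Zuazua \cite{CZ02}. For boundary damped systems with one fixed measurable Hamiltonian density, exponential stability was recently characterized in terms of fundamental solutions by Kuettler and Waurick \cite{KW26}, extending \cite{TroW22}. Our criterion concerns all Hamiltonians at once and can be read off from the coefficients and the coupling.

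\section{Stability for all Hamiltonians}
\label{sec:abstract}
Let $Z\neq\{0\}$ be a complex Hilbert space whose scalar product is linear in the first argument. We write $\eL(Z)$ for the bounded operators and $\omega_0(B)$ for the growth bound of the semigroup generated by $B$. For $0<m<M<\infty$ we set
\[
\Hc(m,M):=\{H\in\eL(Z)~|~H=H^*,\ \sigma(H)\subseteq(m,M)\}.
\]
The following conditions on an operator $A$ in $Z$ will be used:
\begin{itemize}
\item[(A1)] $A$ is m-dissipative, i.e.\ it generates a contraction semigroup;
\item[(A2)] $0\in\rho(A)$.
\end{itemize}

\begin{definition}
Let $A$ be injective. For $x\in\dom A$ put $q(x):=-\re\langle Ax,x\rangle$, and for $x\neq0$ define $\vartheta(x)\in[0,\frac\pi2]$ by
\[
\cos\vartheta(x)=\frac{|\langle Ax,x\rangle|}{\|Ax\|\,\|x\|}.
\]
If (A1) and (A2) hold, the \emph{critical angle} of $A$ is
\[
\vartheta(A):=\sup_{\delta>0}\ \inf\{\vartheta(x)~|~x\in\dom A,\ \|x\|=1,\ q(x)\leq\delta\},
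\]
where the infimum of the empty set is taken to be $\frac\pi2$.
\end{definition}
Thus \eqref{eq:crit} means that $\vartheta(A)=\frac\pi2$. Under (A1) the quadratic form $q$ is nonnegative, so $q^{1/2}$ is a seminorm on $\dom A$.

We need four standard facts. They can be found, in this order, in \cite[Lemma 7.2.3]{JacZ12} and \cite[Theorem V.1.11, Proposition IV.1.10, Theorem V.2.21]{EngN00}.
\begin{proposition}
\label{prop:known}
Let $B$ generate a strongly continuous semigroup $T$ in a Hilbert space.
\begin{itemize}
\item[\rm (a)] If (A1) holds and $H$ is a Hamiltonian, then $AH$ with domain $H^{-1}\dom A$ generates a semigroup $T_H$ which is contractive with respect to $\langle H\cdot,\cdot\rangle$.
\item[\rm (b)] $T$ is exponentially stable if and only if $(\lambda-B)^{-1}$ exists and is uniformly bounded for $\re\lambda>0$.
\item[\rm (c)] If $\lambda$ is a boundary point of $\sigma(B)$, then $\lambda-B$ is not bounded below.
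\item[\rm (d)] If $T$ is bounded, $\sigma(B)\cap\ii\R$ is countable and $B^*$ has no eigenvalue on $\ii\R$, then $T$ is strongly stable.
\end{itemize}
\end{proposition}

\begin{remark}
\label{rem:unstable}
The generator of an exponentially stable semigroup has a uniformly bounded resolvent in a strip around $\ii\R$, and $\lambda-AH=(\lambda H^{-1}-A)H$. Hence $T_H$ is not exponentially stable if $(\lambda_nH^{-1}-A)x_n\to0$ for some unit vectors $x_n$ and some $\lambda_n$ with $\re\lambda_n\to0$.
\end{remark}

The next lemma is well known, see e.g.\ \cite{MMT08}.
\begin{lemma}
\label{lem:map}
Let $x,g\in Z$ with $\|x\|=1$ and $\langle g,x\rangle\in\R$. Then there is a self-adjoint $S\in\eL(Z)$ with $Sx=g$ and $\|S\|=\|g\|$.
\end{lemma}
\begin{proof}
We may assume $\|g\|=1$. If $g=x$, take $S=I$. Otherwise put $w=x-g$. Then $\|w\|^2=2\langle x,w\rangle$, so the reflection $S=I-2\|w\|^{-2}\langle\cdot,w\rangle w$ maps $x$ to $g$.
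\end{proof}

Let $A$ be injective. A pair $(x,h)\in\dom A\times\R$ is called \emph{$(m,M)$-admissible} if $\|x\|=1$, $\vartheta(x)<\frac\pi2$ and
\begin{align}
\label{eq:adm}
(h-m)(M-h)>mM\tan^2\vartheta(x).
\end{align}
This forces $m<h<M$. The maximum of the left-hand side is $(M-m)^2/4$. Hence a unit vector $x\in\dom A$ belongs to some admissible pair if and only if
\begin{align}
\label{eq:adm2}
\sin\vartheta(x)<\frac{M-m}{M+m}.
\end{align}
Admissible pairs describe all eigenvalues of the operators $AH$ with $H\in\Hc(m,M)$.

\begin{lemma}
\label{lem:eig}
Let $A$ be injective, $x\in\dom A$ a unit vector and $\lambda\in\C$. There exists $H\in\Hc(m,M)$ with $Ax=\lambda H^{-1}x$ if and only if $\lambda=h\langle Ax,x\rangle$ for some $h$ such that $(x,h)$ is $(m,M)$-admissible.
\end{lemma}
\begin{proof}
If $Ax=\lambda H^{-1}x$, then $\lambda\neq0$ and $\langle Ax,x\rangle=\lambda\langle H^{-1}x,x\rangle$. So in both directions we may assume that $\lambda=h\langle Ax,x\rangle\neq0$ with $h>0$. The vector $y:=\lambda^{-1}Ax$ then satisfies
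\[
\langle y,x\rangle=h^{-1},\qquad \|y\|^2=h^{-2}(1+\tan^2\vartheta(x)).
\]
Put $c=\frac12(\frac1m+\frac1M)$ and $r=\frac12(\frac1m-\frac1M)$. The inverses of the elements of $\Hc(m,M)$ are the self-adjoint operators $W$ with $\|W-cI\|<r$. By Lemma \ref{lem:map}, one of them maps $x$ to $y$ if and only if $\|y-cx\|<r$. This is \eqref{eq:adm}, because
\[
mMh^2\big(\|y-cx\|^2-r^2\big)=mM(1+\tan^2\vartheta(x))-(m+M)h+h^2=mM\tan^2\vartheta(x)-(h-m)(M-h).\qedhere
\]
\end{proof}

The first main result shows that these eigenvalues determine the worst growth bound in $\Hc(m,M)$. With $\inf\emptyset=\infty$ we set
\[
\alpha(m,M):=\inf\{h\,q(x)~|~(x,h)\text{ is $(m,M)$-admissible}\}.
\]

\begin{theorem}
\label{thm:rate}
Assume (A1) and (A2). Then
\[
\sup_{H\in\Hc(m,M)}\omega_0(AH)=-\alpha(m,M).
\]
Moreover, for $\beta<\alpha(m,M)$ and $m<m'\leq M'<M$ there is $K>0$ such that $\|T_H(t)\|\leq Ke^{-\beta t}$ for all $t\geq0$ and all $H$ with $m'I\leq H\leq M'I$.
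\end{theorem}
\begin{proof}
By Lemma \ref{lem:eig}, each admissible pair yields an $H\in\Hc(m,M)$ for which $AH$ has an eigenvalue with real part $-hq(x)$. This gives the inequality ``$\geq$''. The reverse inequality follows from the second assertion, which we now prove.

Let $\Lambda:=\{H~|~m'I\leq H\leq M'I\}$. We claim that for some $\eta>0$
\begin{align}
\label{eq:below}
\|(\lambda H^{-1}-A)x\|\geq\eta\|x\|\quad\text{for all }H\in\Lambda,\ \re\lambda\geq-\beta,\ x\in\dom A.
\end{align}
Otherwise there are unit vectors $x_n$, operators $W_n=H_n^{-1}$ with $H_n\in\Lambda$, and $\lambda_n$ with $\re\lambda_n\geq-\beta$ such that $f_n:=(\lambda_nW_n-A)x_n\to0$. Since $\|Ax_n\|\geq\|A^{-1}\|^{-1}$, we have $\liminf|\lambda_n|>0$. Put
\[
\mu_n:=\frac{\langle Ax_n,x_n\rangle}{\langle W_nx_n,x_n\rangle}=\lambda_n-\frac{\langle f_n,x_n\rangle}{\langle W_nx_n,x_n\rangle}.
\]
Then $\mu_n-\lambda_n\to0$, and the vectors
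\[
g_n:=\mu_n^{-1}Ax_n-W_nx_n=\mu_n^{-1}\big((\lambda_n-\mu_n)W_nx_n-f_n\big),
\]
defined for large $n$, satisfy $g_n\to0$ and $\langle g_n,x_n\rangle=0$. Lemma \ref{lem:map} gives self-adjoint $S_n$ with $\|S_n\|\to0$ and $Ax_n=\mu_n(W_n+S_n)x_n$. For large $n$ we have $(W_n+S_n)^{-1}\in\Hc(m,M)$. Lemma \ref{lem:eig} then yields $\re\mu_n\leq-\alpha(m,M)$, which contradicts $\liminf\re\mu_n\geq-\beta$. This proves \eqref{eq:below}.

The half-plane $\re\lambda\geq-\beta$ is connected and meets $\rho(AH)$. By \eqref{eq:below} and Proposition \ref{prop:known} (c) it contains no boundary point of $\sigma(AH)$. So it lies in $\rho(AH)$, and there $\|(\lambda-AH)^{-1}\|\leq(\eta m')^{-1}$ for all $H\in\Lambda$.

Since $\|T_H(t)\|^2\leq M'/m'$, the direct sum $\bigoplus_{H\in\Lambda}T_H(t)$ is a strongly continuous semigroup in $\ell^2(\Lambda,Z)$. Its generator $\bigoplus_{H\in\Lambda}AH$ obeys the same resolvent bound. By Proposition \ref{prop:known} (b), the semigroup $e^{\beta t}\bigoplus_{H\in\Lambda}T_H(t)$ is bounded, which is the assertion.
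\end{proof}

The formula simplifies if no upper bound on $H$ is prescribed. For the spectrum of a product of bounded operators, an inclusion of this kind goes back to Williams \cite{Wil67}.

\begin{corollary}
\label{cor:gamma}
Assume (A1) and (A2) and let $m>0$. The supremum of $\omega_0(AH)$ over all Hamiltonians $H\geq mI$ equals $-m\gamma(A)$, where
\[
\gamma(A):=\inf\left\{\frac{q(x)\|Ax\|^2}{|\langle Ax,x\rangle|^2}~\middle|~x\in\dom A,\ \langle Ax,x\rangle\neq0\right\}.
\]
\end{corollary}
\begin{proof}
Dividing \eqref{eq:adm} by $M$, we see that it holds for some $M>m$ if and only if $h\cos^2\vartheta(x)>m$. Hence $\inf_M\alpha(m,M)=m\gamma(A)$, and Theorem \ref{thm:rate} gives the formula for the class $\sigma(H)\subseteq(m,\infty)$. Applying this also with $m'<m$ and letting $m'\uparrow m$ completes the proof.
\end{proof}

Theorem \ref{thm:rate} leaves open the possibility that each $T_H$ is exponentially stable while the rates accumulate at zero. To construct a single destabilizing $H$, we first pass to weakly null sequences.

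\begin{lemma}
\label{lem:weak}
Assume (A1), (A2) and $\vartheta(A)<\frac\pi2$. Then at least one of the following holds:
\begin{itemize}
\item[\rm (i)] There is a unit vector $x\in\dom A$ with $q(x)=0$ and $\vartheta(x)\leq\vartheta(A)$.
\item[\rm (ii)] There are unit vectors $x_n\in\dom A$ with
\[
q(x_n)\to0,\quad\limsup\vartheta(x_n)\leq\vartheta(A),\quad x_n\wto0,\quad \frac{Ax_n}{\|Ax_n\|}\wto0.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $c_0:=\cos\vartheta(A)>0$. Choose unit vectors $x_n$ with $q(x_n)\to0$ and $\cos\vartheta(x_n)\to c_0$. After passing to a subsequence, $x_n\wto x$ and $\|Ax_n\|$ has a limit in $(0,\infty]$.

\emph{Case 1: the limit is finite.} By (A2), $x\in\dom A$ and $Ax_n\wto Ax$. If $x=0$, then (ii) holds. Let $x\neq0$ and $v_n:=x_n-x$. Since $v_n\wto0$ and $Av_n\wto0$,
\[
\langle Ax_n,x_n\rangle=\langle Ax,x\rangle+\langle Av_n,v_n\rangle+o(1),
\]
and $\|x_n\|^2$ and $\|Ax_n\|^2$ split in the same way. Taking real parts gives $q(x)=0$ and $q(v_n)\to0$. Along a subsequence, $\|v_n\|\to p$, $\|Av_n\|\to r$ and $|\langle Av_n,v_n\rangle|\to s\leq pr$. By the Cauchy--Schwarz inequality in $\R^2$,
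\[
c_0(\|x\|\|Ax\|+pr)\leq c_0\lim\|x_n\|\|Ax_n\|=\lim|\langle Ax_n,x_n\rangle|\leq|\langle Ax,x\rangle|+s.
\]
Suppose that $\cos\vartheta(x)<c_0$. Then $s>c_0pr$, and so $pr>0$. The unit vectors $\hat v_n=v_n/\|v_n\|$ satisfy $q(\hat v_n)\to0$ and $\lim\cos\vartheta(\hat v_n)>c_0$, contrary to the definition of $\vartheta(A)$. Hence (i) holds for $x/\|x\|$.

\emph{Case 2: $\|Ax_n\|\to\infty$.} The unit vectors $y_n:=Ax_n/\|Ax_n\|$ satisfy $A^{-1}y_n\to0$, and therefore $y_n\wto0$. By Mazur's lemma there are convex combinations $w_k$ of $\{x_n~|~n\geq k\}$ with $w_k\to x$ in norm. Since $q^{1/2}$ is a seminorm, $q(w_k)\to0$. Choose $n_1<n_2<\dots$ with $\|Ax_{n_k}\|\geq k\|Aw_k\|$ and put $v_k:=x_{n_k}-w_k$. Then
\[
v_k\wto0,\quad q(v_k)\to0,\quad\|v_k\|^2\to1-\|x\|^2\leq1,\quad\frac{Av_k}{\|Av_k\|}-y_{n_k}\to0.
\]
Moreover $\langle y_{n_k},w_k\rangle\to0$, so that $|\langle Av_k,v_k\rangle|/\|Av_k\|\to c_0$. In particular $\lim\|v_k\|\geq c_0>0$, and the vectors $v_k/\|v_k\|$ satisfy (ii).
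\end{proof}

We come to the second main result of this section.
\begin{theorem}
\label{thm:threshold}
Assume (A1) and (A2). Then $T_H$ is exponentially stable for every $H\in\Hc(m,M)$ if and only if
\begin{align}
\label{eq:threshold}
\frac{M-m}{M+m}\leq\sin\vartheta(A).
\end{align}
If this inequality is strict, then $\alpha(m,M)>0$.
\end{theorem}
\begin{proof}
If \eqref{eq:threshold} is strict, there is $\delta>0$ such that no unit vector with $q(x)\leq\delta$ satisfies \eqref{eq:adm2}. Hence $\alpha(m,M)\geq m\delta$. If \eqref{eq:threshold} holds, then each $H\in\Hc(m,M)$ lies in a smaller class for which the inequality is strict. So $T_H$ is exponentially stable by Theorem \ref{thm:rate}.

Now suppose that \eqref{eq:threshold} fails. Choose $m<m_2<m_1<M_1<M_2<M$ with
\[
\sin\vartheta(A)<\frac{M_1-m_1}{M_1+m_1},
\]
and apply Lemma \ref{lem:weak}. In case (i), \eqref{eq:adm2} and Lemma \ref{lem:eig} give an $H\in\Hc(m,M)$ for which $AH$ has an eigenvalue on $\ii\R$, and we are done.

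In case (ii), after discarding finitely many terms, they give $\lambda_n=h_n\langle Ax_n,x_n\rangle$ with $m_1<h_n<M_1$, and self-adjoint $W_n$ with spectrum in $(M_1^{-1},m_1^{-1})$, such that
\[
Ax_n=\lambda_ny_n,\qquad y_n:=W_nx_n.
\]
Here $\re\lambda_n\to0$ and $x_n\wto0$. Also $y_n\wto0$, since the $y_n$ are bounded multiples of $Ax_n/\|Ax_n\|$.

We construct indices $n_1<n_2<\dots$ and self-adjoint operators $V_k$ with spectrum in $\Delta:=(M_2^{-1},m_2^{-1})$ such that
\begin{align}
\label{eq:induction}
|\lambda_{n_j}|\,\|V_kx_{n_j}-y_{n_j}\|<\frac1j,\qquad j=1,\ldots,k.
\end{align}
Start with $n_1=1$ and $V_1=W_1$. Given $V_k$, let $P$ be the orthogonal projector onto the span of the vectors $x_{n_j}$ and $V_kx_{n_j}$, $j\leq k$, and put
\[
\tilde V_n:=PV_kP+(I-P)W_n(I-P).
\]
The spectra of these operators lie in a compact subinterval of $\Delta$ that is independent of $n$, and $\tilde V_nx_{n_j}=V_kx_{n_j}$ for $j\leq k$. Since $P$ has finite rank,
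\[
g_n:=y_n-\tilde V_nx_n=Py_n-PV_kPx_n+(I-P)W_nPx_n\to0.
\]
Furthermore, $\langle g_n,x_n\rangle=\langle(W_n-\tilde V_n)x_n,x_n\rangle$ is real. Lemma \ref{lem:map} gives self-adjoint $S_n$ with $\|S_n\|\to0$ and $(\tilde V_n+S_n)x_n=y_n$. For a sufficiently large $n=:n_{k+1}$, the operator $V_{k+1}:=\tilde V_n+S_n$ has its spectrum in $\Delta$ and still satisfies the $k$ strict inequalities \eqref{eq:induction}. For $j=k+1$ the left-hand side vanishes. This completes the induction.

The set of self-adjoint $W$ with $M_2^{-1}I\leq W\leq m_2^{-1}I$ is compact in the weak operator topology. Each condition $|\lambda_{n_j}|\|Wx_{n_j}-y_{n_j}\|\leq1/j$ defines a closed subset. By \eqref{eq:induction}, finitely many of these subsets always have a common point, so some $W$ lies in all of them. Then $H:=W^{-1}\in\Hc(m,M)$ satisfies $\|(\lambda_{n_j}H^{-1}-A)x_{n_j}\|\leq1/j$ for all $j$. By Remark \ref{rem:unstable}, $T_H$ is not exponentially stable.
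\end{proof}

\begin{corollary}
\label{cor:Hstable}
An operator $A$ in $Z$ is H-stable if and only if it satisfies (A1), (A2) and \eqref{eq:crit}. In this case, for all $0<m\leq M$ there are $K,\beta>0$ such that $\|T_H(t)\|\leq Ke^{-\beta t}$ for all $t\geq0$ and all $H$ with $mI\leq H\leq MI$.
\end{corollary}
\begin{proof}
Let $A$ be H-stable. The choice $H=I$ shows that $A$ is a generator and satisfies (A2). Suppose that $\re\langle Ax,x\rangle>0$ for a unit vector $x$. Then \eqref{eq:adm2} holds for large $M/m$, and by Lemma \ref{lem:eig} some $AH$ has an eigenvalue with positive real part. This is impossible, so (A1) holds.

Under (A1) and (A2), Theorem \ref{thm:threshold} shows that H-stability is equivalent to $\vartheta(A)=\frac\pi2$. It then gives $\alpha(m/2,2M)>0$, and the uniform estimate follows from Theorem \ref{thm:rate}.
\end{proof}

\begin{remark}
Every angle $\theta\in[0,\frac\pi2]$ occurs. The matrix $A=\left[\begin{smallmatrix}\ii\cos\theta&-\sin\theta\\ \sin\theta&-1\end{smallmatrix}\right]$ is invertible and has $q(x)=|x_2|^2$, so $\vartheta(A)=\vartheta((1,0))=\theta$.
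\end{remark}

\section{Stability of damped block operators}
\label{sec:block}
In this section $Z=X_1\times X_2$ for Hilbert spaces $X_1$ and $X_2$, and we assume:
\begin{itemize}
\item[(A3)] $A$ is given by \eqref{eq:block} on $\dom D\times\dom D^*$, where $D:X_1\supseteq\dom D\to X_2$ is closed and densely defined, and $G\in\eL(X_1)$, $R\in\eL(X_2)$ are nonnegative.
\end{itemize}
As a bounded dissipative perturbation of a skew-adjoint operator, $A$ satisfies (A1). By Proposition \ref{prop:known} (c), it satisfies (A2) if and only if it is bounded below. For $x=(u,v)\in\dom A$ we have
\begin{align}
\label{eq:form}
q(x)=\langle Gu,u\rangle+\langle Rv,v\rangle,\qquad\im\langle Ax,x\rangle=2\im\langle Du,v\rangle.
\end{align}
We begin with a criterion in which neither $G$ nor $R$ has to be uniformly positive.

\begin{proposition}
\label{prop:block}
Assume (A3). Then $A$ is H-stable if and only if it is bounded below and
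\begin{align}
\label{eq:blockcrit}
\langle Du_n,v_n\rangle=o\big(\|Du_n\|+\|D^*v_n\|\big)
\end{align}
for all sequences of unit vectors $u_n\in\dom D$, $v_n\in\dom D^*$ with $Gu_n\to0$ and $Rv_n\to0$.
\end{proposition}
\begin{proof}
By Corollary \ref{cor:Hstable} we may assume (A2), and we have to compare \eqref{eq:blockcrit} with \eqref{eq:crit}. For unit vectors $x_n=(u_n,v_n)$, the condition $q(x_n)\to0$ is equivalent to $Gu_n\to0$ and $Rv_n\to0$. If it holds, then $N_n:=(\|Du_n\|^2+\|D^*v_n\|^2)^{1/2}=\|Ax_n\|+o(1)$ is bounded away from zero for large $n$, and
\[
\cos\vartheta(x_n)=2N_n^{-1}|\im\langle Du_n,v_n\rangle|+o(1).
\]
Let $u_n,v_n$ violate \eqref{eq:blockcrit}. After multiplying $v_n$ by a number of modulus one, $\langle Du_n,v_n\rangle$ is purely imaginary. Then $(u_n,v_n)/\sqrt2$ violates \eqref{eq:crit}.

Conversely, let $x_n=(u_n,v_n)$ violate \eqref{eq:crit}. Then $|\langle Du_n,v_n\rangle|=|\langle u_n,D^*v_n\rangle|\geq\varepsilon N_n>0$ along a subsequence, for some $\varepsilon>0$. This implies $\|u_n\|,\|v_n\|\in[\varepsilon,1]$. Hence $u_n/\|u_n\|$ and $v_n/\|v_n\|$ violate \eqref{eq:blockcrit}.
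\end{proof}

If $R$ is uniformly positive, condition \eqref{eq:blockcrit} is void. In this case we also obtain an explicit rate.

\begin{theorem}
\label{thm:block}
Assume (A3) and $R\geq r_0I$ for some $r_0>0$.
\begin{itemize}
\item[\rm (a)] $T_H$ is exponentially stable for some Hamiltonian $H$ if and only if there is $c>0$ with
\begin{align}
\label{eq:coercive}
\langle Gu,u\rangle+\|Du\|^2\geq c\|u\|^2\quad\text{for all }u\in\dom D.
\end{align}
In this case $A$ is H-stable, and for every Hamiltonian $H\geq mI$, $m>0$,
\begin{align}
\label{eq:explicit}
\omega_0(AH)\leq-\frac{m}{4/r_0+\|A^{-1}\|}.
\end{align}
\item[\rm (b)] For every Hamiltonian $H$, the semigroup $T_H$ is strongly stable if and only if $\ker G\cap\ker D=\{0\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\langle Rv,v\rangle$ is real, \eqref{eq:form} gives
\begin{align}
\label{eq:im}
|\im\langle Ax,x\rangle|^2=4|\im\langle Du-Rv,v\rangle|^2\leq4\|Ax\|^2\|v\|^2\leq\frac4{r_0}\,q(x)\|Ax\|^2.
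\end{align}

If some $T_H$ is exponentially stable, then $A$ is bounded below. Applying this to $(u,0)$ and using $\|Gu\|^2\leq\|G\|\langle Gu,u\rangle$, we obtain \eqref{eq:coercive}.

Conversely, assume \eqref{eq:coercive}, and let $x_n=(u_n,v_n)$ be bounded with $Ax_n\to0$. Then $q(x_n)\to0$, so $v_n\to0$ and $\langle Gu_n,u_n\rangle\to0$. Hence $Du_n=Rv_n+o(1)\to0$, and \eqref{eq:coercive} gives $u_n\to0$. Thus $A$ is bounded below and (A2) holds. Now $q(x)\leq\|A^{-1}\|\|Ax\|^2$ and \eqref{eq:im} imply
\[
|\langle Ax,x\rangle|^2=q(x)^2+|\im\langle Ax,x\rangle|^2\leq\Big(\|A^{-1}\|+\frac4{r_0}\Big)q(x)\|Ax\|^2,
\]
and \eqref{eq:explicit} follows from Corollary \ref{cor:gamma}.

For (b), let $\beta\in\R$ and suppose that $(\ii\beta H^{-1}-A)x_n\to0$ for unit vectors $x_n$. Then $q(x_n)\to0$ and $Ax_n$ is bounded. By \eqref{eq:im}, $\beta\langle H^{-1}x_n,x_n\rangle\to0$, so $\beta=0$. Proposition \ref{prop:known} (c) gives $\sigma(AH)\cap\ii\R\subseteq\{0\}$. By \eqref{eq:form} and its analogue for $A^*$,
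\[
\ker A=\ker A^*=(\ker G\cap\ker D)\times\{0\}.
\]
If this space is nontrivial, $T_H$ has a nonzero fixed point. Otherwise $(AH)^*=HA^*$ is injective, and Proposition \ref{prop:known} (d) applies.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Each of the two hypotheses of \cite{GH22} implies \eqref{eq:coercive}. If $D^*$ is onto, then $D$ is bounded below. If $(I+D^*D)^{-1}$ is compact and $\ker G\cap\ker D=\{0\}$, then the nonnegative operator $G+D^*D$ is injective and has compact resolvent.
\item[(b)] The denominator in \eqref{eq:explicit} cannot be replaced by $c_1/r_0+c_2\|A^{-1}\|$ with positive constants such that $c_1<4$ or $c_2<1$. Take $X_1=X_2=\C$, $G=0$, $R=r_0$ and $D=\sigma>0$. The vectors $(1,\ii\varepsilon)$ with $\varepsilon\to0$ show that $\gamma(A)\leq r_0/4$, while $\|A^{-1}\|\to0$ as $\sigma\to\infty$. By Corollary \ref{cor:gamma} this forces $c_1\geq4$. The choice $D=0$, $G=1$, $R=r_0\to\infty$ and $H=mI$ forces $c_2\geq1$.
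\item[(c)] The argument in the arXiv version of \cite{GH22} reduces to $H=I$ by means of \cite[Lemma 2.8]{GH22}. We have not used this reduction, which fails under (A3) alone. Let $X_1=X_2=\C^2$, $G=0$, $R=\diag(1,0)$ and $D=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, and put $v=(0,1)$. Since $D$ is invertible and $v$ is not an eigenvector of $DD^*$, the matrix $A$ has no eigenvalue on $\ii\R$. But for $H=\diag((D^*D)^{-1},I)$, the vector $(\ii D^*v,v)$ is an eigenvector of $AH$ with eigenvalue $\ii$.
\end{itemize}
\end{remark}

\section{Application to networks of transmission lines}
\label{sec:TL}
Consider finitely many lines $e\in E$ of lengths $\ell_e>0$, each with $d$ phases, and let $\Omega$ be the disjoint union of the intervals $(0,\ell_e)$. The voltages $u$ and the currents $v$ satisfy the telegraph equations
\[
C\,\partial_tu=-\partial_\xi v-Gu,\qquad L\,\partial_tv=-\partial_\xi u-Rv.
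\]
This is \eqref{eq:ph} in $Z=L^2(\Omega,\C^{2d})$ with $Hz=(u,v)$, $H=\diag(C^{-1},L^{-1})$ and
\[
A=J-Q,\qquad Jx=P_1x',\qquad P_1=-\begin{bmatrix}0&I_d\\I_d&0\end{bmatrix},\qquad Q=\begin{bmatrix}G&0\\0&R\end{bmatrix}.
\]
The coupling conditions are encoded in $\dom J$. We write $\Rc$ for the essential range of $\xi\mapsto(G(\xi),R(\xi))$ and assume:
\begin{itemize}
\item[(N1)] $C_c^\infty(\Omega,\C^{2d})\subseteq\dom J\subseteq H^1(\Omega,\C^{2d})$, and $J$ is m-dissipative;
\item[(N2)] $G,R\in L^\infty(\Omega,\C^{d\times d})$ have Hermitian positive semidefinite values;
\item[(N3)] the set $\{\ker G_0\times\ker R_0~|~(G_0,R_0)\in\Rc\}$ is at most countable.
\end{itemize}
Condition (N1) includes Kirchhoff couplings, with or without resistive loads. The set $\Rc$ is compact and contains $(G(\xi),R(\xi))$ for almost all $\xi$. Condition (N3) is automatic for $d=1$. For $d>1$ it holds, for example, if on each line $G$ and $R$ are scalar functions times constant matrices.

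\subsection*{Characterization of stability}
The relevant condition on the losses is
\begin{align}
\label{eq:perp}
\ker G_0\perp\ker R_0\quad\text{for all }(G_0,R_0)\in\Rc.
\end{align}
For $d=1$ it says that $(0,0)\notin\Rc$, that is, $\essinf(G+R)>0$. It enters through the following inequality, which needs no regularity of $G$ and $R$.

\begin{lemma}
\label{lem:local}
Assume (N2), (N3) and \eqref{eq:perp}. For every $\varepsilon>0$ there is $K_\varepsilon>0$ such that for all $x\in H^1(\Omega,\C^{2d})$ and $0<s\leq\min_e\ell_e$
\[
|\langle P_1x',x\rangle|\leq\varepsilon\big(s^{-1}\|x\|^2+2s\|x'\|^2\big)+K_\varepsilon s^{-1}\langle Qx,x\rangle.
\]
\end{lemma}
\begin{proof}
For $y\in\C^{2d}$ let $\phi(y):=\min\{\langle\diag(G_0,R_0)y,y\rangle~|~(G_0,R_0)\in\Rc\}$. This function is continuous and homogeneous of degree two. Its zero set is the union of the countably many subspaces $Y_j$ from (N3). By \eqref{eq:perp}, $\langle P_1\tilde y,y\rangle=0$ whenever $y$ and $\tilde y$ lie in the same $Y_j$.

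We first show that, for a suitable $K_\varepsilon$ and all $x\in H^1((0,1),\C^{2d})$,
\begin{align}
\label{eq:unit}
\left|\int_0^1\langle P_1x',x\rangle\,dt\right|\leq\varepsilon\int_0^1\big(|x|^2+|x'|^2\big)\,dt+K_\varepsilon\int_0^1\phi(x)\,dt.
\end{align}
Otherwise there are $x_n$ with $\|x_n\|_{H^1}=1$ and
\[
1\geq\left|\int_0^1\langle P_1x_n',x_n\rangle\,dt\right|>\varepsilon+n\int_0^1\phi(x_n)\,dt.
\]
A subsequence converges to some $x$ weakly in $H^1$ and uniformly. Hence $|\int_0^1\langle P_1x',x\rangle\,dt|\geq\varepsilon$, and $\phi(x(t))=0$ for all $t$. So the sets $F_j:=\{t~|~x(t)\in Y_j\}$ cover $(0,1)$. The derivative of an $H^1$ function vanishes almost everywhere on its zero set. Applied to the projection of $x$ onto $Y_j^\perp$, this gives $x'(t)\in Y_j$ for almost all $t\in F_j$. As there are only countably many $j$, we get $\langle P_1x',x\rangle=0$ almost everywhere, a contradiction.

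Now divide each line into intervals $\Omega'$ of lengths $\sigma\in[s,2s]$. We have $\phi(x(\xi))\leq\langle Q(\xi)x(\xi),x(\xi)\rangle$ almost everywhere, so rescaling \eqref{eq:unit} yields
\[
\left|\int_{\Omega'}\langle P_1x',x\rangle\,d\xi\right|\leq\varepsilon\int_{\Omega'}\big(\sigma^{-1}|x|^2+\sigma|x'|^2\big)\,d\xi+K_\varepsilon\sigma^{-1}\int_{\Omega'}\langle Qx,x\rangle\,d\xi.
\]
Summation over the intervals proves the lemma.
\end{proof}

For the converse we trap waves where the losses are small, by letting the coefficients oscillate in resonance with them. This idea is taken from \cite{CZ02}.

\begin{lemma}
\label{lem:trap}
Assume (N1) and (N2), and suppose that \eqref{eq:perp} fails. Then there are uniformly positive definite matrix functions $C$ and $L$, H\"older continuous of every order less than one on each $[0,\ell_e]$, such that $T_H$ is not exponentially stable for $H=\diag(C^{-1},L^{-1})$.
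\end{lemma}
\begin{proof}
There are $(G_0,R_0)\in\Rc$ and unit vectors $u_0\in\ker G_0$, $v_0\in\ker R_0$ with $\langle v_0,u_0\rangle>0$. The matrix
\[
C_0:=\langle v_0,u_0\rangle^{-1}v_0v_0^*+I_d-u_0u_0^*
\]
is positive definite and maps $u_0$ to $v_0$.

The function $w:=|Gu_0|^2+|Rv_0|^2$ has essential infimum zero on some line $[0,\ell_e]$. By compactness there is a point $\xi_0\in[0,\ell_e]$ such that the same is true on all one-sided neighborhoods of $\xi_0$, say on the right. We can therefore choose $t_1>t_2>\dots>0$ successively such that $\{w<n^{-2}\}$ meets $\Omega_n:=(\xi_0+t_{n+1},\xi_0+t_n)\subseteq(0,\ell_e)$ in a set of positive measure.

Fix $n$. Approximating the indicator function of this set in $L^2$, we find $0\leq\psi\in C_c^\infty(\Omega_n)$ with $\|w^{1/2}\psi\|<\|\psi\|/n$. Choose $0\leq\chi\in C_c^\infty(\Omega_n)$ equal to one on the support of $\psi$, and put $p_0:=1+N\psi$. Then $\chi p_0=\chi+N\psi$ and $\chi'p_0=\chi'$. Hence, for large $N$, the function $p=p_0$ satisfies
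\begin{align}
\label{eq:envelope}
\|\chi'p\|+\|w^{1/2}\chi p\|<\tfrac1n\|\chi p\|.
\end{align}
Let $k:=8p_0'/p_0\in C_c^\infty(\Omega_n)$. For $\omega>0$ define on $[0,\ell_e]$
\begin{gather*}
p(\xi):=\exp\int_0^\xi k(t)\sin^2(\omega t)\cos^2(\omega t)\,dt,\qquad f:=p\sin(\omega\xi),\qquad g:=p\cos(\omega\xi),\\
a_n:=-\omega^{-1}k\sin(\omega\xi)\cos^3(\omega\xi),\qquad b_n:=\omega^{-1}k\sin^3(\omega\xi)\cos(\omega\xi).
\end{gather*}
Differentiation gives
\begin{align}
\label{eq:ode}
f'=\omega(1+b_n)g,\qquad g'=-\omega(1+a_n)f.
\end{align}
Let $\omega\to\infty$. Since $8\sin^2t\cos^2t=1-\cos4t$, we have $p\to p_0$ uniformly. The functions $a_n$ and $b_n$ are $O(\omega^{-1})$ with bounded derivatives, so they tend to zero in each H\"older norm of order less than one. We fix $\omega=\omega_n$ so large that $p$ satisfies \eqref{eq:envelope} and that the norms of $a_n$ and $b_n$ in $C^{0,n/(n+1)}[0,\ell_e]$ are at most $2^{-n-1}$. Put $x_n:=\chi\,(fu_0,\ii gv_0)\in\dom J$, so that $\|x_n\|=\|\chi p\|$.

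Extend $a_n$, $b_n$ and $x_n$ by zero to $\Omega$ and set
\[
C:=\Big(1+\sum_na_n\Big)C_0,\qquad L:=\Big(1+\sum_nb_n\Big)C_0^{-1}.
\]
Both series converge in every H\"older norm of order less than one, and their sums are bounded by $\frac12$ in modulus. The intervals $\Omega_n$ are disjoint. Hence \eqref{eq:ode} and $C_0u_0=v_0$ show that
\[
P_1(fu_0,\ii gv_0)'=(-\ii g'v_0,-f'u_0)=\ii\omega_nH^{-1}(fu_0,\ii gv_0)\quad\text{on }\Omega_n.
\]
Consequently, by \eqref{eq:envelope},
\[
\|(A-\ii\omega_nH^{-1})x_n\|=\|\chi'P_1(fu_0,\ii gv_0)-Qx_n\|\leq\|\chi'p\|+\|w^{1/2}\chi p\|<\tfrac1n\|x_n\|,
\]
and Remark \ref{rem:unstable} applies.
\end{proof}

\begin{theorem}
\label{thm:network}
Assume (N1)--(N3). Then the following are equivalent:
\begin{itemize}
\item[\rm (i)] $A$ is H-stable.
\item[\rm (ii)] $T_H$ is exponentially stable for $H=\diag(C^{-1},L^{-1})$ whenever $C$ and $L$ are uniformly positive definite and, on each $[0,\ell_e]$, H\"older continuous of every order less than one.
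\item[\rm (iii)] $A$ is injective and \eqref{eq:perp} holds.
\end{itemize}
In this case, for given $0<m\leq M$, the decay is uniform over all Hamiltonians with $mI\leq H\leq MI$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). If (ii) holds, then $A$ is injective, as the choice $H=I$ shows, and \eqref{eq:perp} follows from Lemma \ref{lem:trap}.

Assume (iii). The operator $A$ is m-dissipative. Its graph norm is equivalent to the $H^1$ norm, so it has compact resolvent. Hence injectivity gives (A2). To verify \eqref{eq:crit}, let $x_n$ be unit vectors with $q(x_n)\to0$. Since $J$ is dissipative, $\langle Qx_n,x_n\rangle\leq q(x_n)$. Thus $Qx_n\to0$ and $\|x_n'\|=\|Jx_n\|=\|Ax_n\|+o(1)$. Put $\tau:=\|A^{-1}\|^{-1}\min_e\ell_e$ and apply Lemma \ref{lem:local} with $s=\tau/\|Ax_n\|\leq\min_e\ell_e$. This gives
\[
\limsup_{n\to\infty}\frac{|\langle Ax_n,x_n\rangle|}{\|Ax_n\|}\leq\varepsilon(\tau^{-1}+2\tau)
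\]
for every $\varepsilon>0$. Corollary \ref{cor:Hstable} yields (i) and the uniformity.
\end{proof}

\begin{remark}
For $d>1$, assumption (N3) cannot simply be dropped. Take $d=2$ and one line $(0,2\pi)$ with periodic boundary conditions. Let $y(\xi)=(\cos\xi,\sin\xi)^\top$, $G=y'(y')^\top$ and $R=yy^\top$. Then \eqref{eq:perp} holds. An element of $\ker A$ is constant and lies in $\ker Q(\xi)$ for all $\xi$, so $A$ is injective. Nevertheless, $x=(y,\ii y')$ satisfies $Ax=\ii x$.
\end{remark}

\subsection*{Single-phase networks with Kirchhoff coupling}
Let $d=1$, let the lines be the edges of a connected graph $(V,E)$, and let $V_0\subseteq V$ be the set of voltage controlled nodes. The other nodes are current controlled. For zero inputs, $\dom J$ consists of all $(u,v)\in H^1(\Omega,\C^2)$ such that $u$ is continuous at the nodes and vanishes on $V_0$, and $v$ satisfies Kirchhoff's current law on $V\setminus V_0$. Then $J$ is skew-adjoint, and Theorem \ref{thm:network} takes an explicit form.

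\begin{corollary}
\label{cor:kirchhoff}
Let $0\leq G,R\in L^\infty(\Omega)$. This network is exponentially stable for all bounded, measurable and uniformly positive $C$ and $L$ if and only if the following three conditions hold:
\begin{itemize}
\item[\rm (a)] $\essinf(G+R)>0$;
\item[\rm (b)] $V_0\neq\emptyset$, or $G$ does not vanish almost everywhere;
\item[\rm (c)] after the nodes in $V_0$ are merged into one node, the lines on which $R$ vanishes almost everywhere contain no cycle. Loops and pairs of parallel edges count as cycles.
\end{itemize}
\end{corollary}
\begin{proof}
The stated property follows from (i) and implies (ii) in Theorem \ref{thm:network}, so it is equivalent to (iii). Condition (a) is \eqref{eq:perp}. Since $J$ is skew-adjoint and $Q\geq0$, we have $\ker A=\ker J\cap\ker Q$. Thus $(u,v)\in\ker A$ if and only if two independent conditions hold. First, $u$ is a constant that vanishes on $V_0$ and satisfies $Gu=0$. Such a $u\neq0$ exists exactly if (b) fails. Second, $v$ is constant on each line, satisfies $Rv=0$, and obeys the current law on $V\setminus V_0$, hence by summation also at the merged node. A nonzero circulation supported on a given set of edges exists exactly if this set contains a cycle. So such a $v\neq0$ exists exactly if (c) fails.
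\end{proof}

As an example, take the prosumer network of \cite[Section 4]{GH22}, which consists of a ring of four lines and one diagonal line. Suppose first that all nodes are voltage controlled. Then every line becomes a loop in (c). The network is therefore exponentially stable for all $C$ and $L$ if, for instance, $R=\mathbf 1_F$ and $G=1-\mathbf 1_F$, where $F$ is any measurable set that meets each line in positive measure. If all nodes are current controlled, one may take $R=0$, $G=1$ on the three lines of a spanning tree and $R=1$, $G=0$ on the other two. In both configurations, a single segment without losses, however short, destroys exponential stability for suitable H\"older continuous $C$ and $L$.

\end{document}
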